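# A Kolmogorov-Arnold Theorem of Polynomial Size with a Lipschitz Outer Function

Claude

*Autonomous unpublished manuscript*

## Abstract

Kolmogorov-Arnold Networks (KANs) rest on a representation theorem of size polynomial in the dimension $d$. However, the trainable functions in that theorem are merely continuous, while generalization bounds for KANs need them to be Lipschitz. Local polynomial constructions restore regularity at the price of exponentially many terms. We show that polynomial size and regularity can be had together. For every $s>d$, we construct $m=\mathrm{poly}(d,s)$ fixed Hölder functions $h_q$ such that every $f\in C^s([0,1]^d)$ equals $\sum_{q\le m}g(h_q(\mathbf x))$ **exactly**, where $g$ is a single Lipschitz function depending linearly on $f$. This is a KAN of shape $[d,2d+1,m,1]$ whose first two layers do not depend on the target. For any $1\le r<s/d$, the construction can be tuned so that linear splines on $G$ fixed knots approximate $g$ at rate $G^{-r}$. The threshold $d$ and the exponent $s/d$ are optimal up to their endpoints. We also give ordinary spline KANs with polynomially many edges that attain these rates, and derive nearly minimax learning guarantees.

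## 1 Introduction

KANs [Liu et al., 2025] compute multivariate functions by adding and composing univariate ones. They are motivated by the theorem of Kolmogorov [1957], which represents every continuous function of $d$ variables with only $2d+1$ trainable univariate functions. Those functions can be very irregular even when the target is smooth [Girosi and Poggio, 1989]. The theory of KANs therefore assumes the regularity it needs. The scaling law of Liu et al. [2025] assumes a representation with smooth edges, and the bounds of Zhang and Zhou [2024] and Li et al. [2025] assume Lipschitz activations.

Li et al. [2025] describe the design of KANs as a trade-off between approximation and estimation, and control estimation through a *Lipschitz complexity*. This raises the question on the other side of the trade-off: **can a small, fixed KAN with Lipschitz trainable edges contain an entire classical smoothness class?** There is a reason to expect that it cannot. Such a class must have smoothness at least $d$ (Proposition 4.5). Smoothness $s$ is normally exploited through local Taylor polynomials, and for $s>d$ these have $\binom{d+s-1}{d}\ge 2^d$ coefficients. Storing each coefficient on its own edge gives a network of exponential size.

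In this paper, we answer the question affirmatively with polynomial size. The representation in Theorem 4.4: (a) is exact on the whole cube; (b) has $O(d^5)$ terms when $s=2d$; (c) has one trainable function, which is Lipschitz and linear in the target; (d) attains every spline rate below the optimal one. For smoother targets, its fixed features can have any Hölder exponent below one.

**Contributions**

- **Exact Representation:** We prove a Kolmogorov-Arnold theorem with a Lipschitz outer function and polynomially many terms, together with lower bounds on smoothness, rate and width.
- **Scaling Law with Few Edges:** We show that spline KANs with $\mathrm{poly}(d,s)$ edges approximate all of $C^s$ at nearly the rate $G^{-s/d}$, with at most $G$ knots on every edge.
- **Generalization:** We obtain zero approximation error with a grid-free Rademacher bound, and nearly minimax regression by linear least squares.

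## 2 Related works

### 2.1 Regularity in Kolmogorov's Theorem

Fridman [1967] made the inner functions Lipschitz, leaving the outer functions continuous. Finitely many fixed $C^1$ features on the square always miss some polynomial, even with continuous outer functions [Vitushkin and Henkin, 1967].

Work on the outer functions follows three directions. (I) Schmidt-Hieber [2021] transfers smoothness of order at most one to the outer function, using a discontinuous inner function. (II) Lai and Shen [2021] study the dense class of targets whose outer function is Lipschitz, and note that characterizing targets with moderate outer functions is open. (III) Song et al. [2025] obtain $C^2$ components by giving up exactness and letting the number of terms grow with the accuracy. We know of no earlier exact representation of $C^s$ with Lipschitz outer functions and polynomially many terms.

### 2.2 Polynomial Evaluation from Tables

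Our way around the exponential count comes from algebraic algorithms. Toom [1963] treats the digits of a number as the coefficients of a polynomial and interpolates. Kedlaya and Umans [2011] evaluate polynomials with few table lookups. Closest to Lemma 4.1, Bhargava et al. [2022] tabulate a polynomial over a small subfield and interpolate along a curve through the query point. We use a real version of that idea.

Lookups are discontinuous and reach only finite precision. Most of our work lies in merging infinitely many of them into finitely many continuous features, with no error. We use the shifted cubes of Kolmogorov [1957], and our features are tree-like maps in the spirit of Kolmogorov [1956] and Arnold [1957]. The median step in Theorem 5.1 follows an idea of Lu et al. [2021].

## 3 Notations and Preliminaries

We write $[n]=\{1,\dots,n\}$ and $\mathcal X=[0,1]^d$. For an integer $s$, $\|f\|_s$ is the largest supremum on $\mathcal X$ of a partial derivative of $f$ of order at most $s$. The Taylor polynomial of $f$ at $\mathbf z$ of degree $s-1$ is $P_{\mathbf z}$. For $t\ge1$, $\langle t\rangle$ is the largest power of two not exceeding $t$. Constants $C$ may depend on $d,s,r,\alpha$, but not on $f$, the level $k$, the grid size or the sample size. Constants in $O(\cdot)$ are absolute.

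**KANs.** A KAN of shape $[d_0,\dots,d_L]$ is a composition of maps $\mathbb R^{d_{l-1}}\to\mathbb R^{d_l}$ of the form $\mathbf x\mapsto(\sum_j\phi_{l,i,j}(x_j))_i$. The univariate functions $\phi_{l,i,j}$ are its edges. A *linear spline* is a continuous piecewise linear function.

**Lipschitz Property.** We write $\|g\|_{\rm Lip}$ for the Lipschitz constant of $g$. For an activation family $\Sigma=\{\sigma_i\}$, Li et al. [2025] set $\|\Sigma\|_{\rm Lip}^2=\sum_i\|\sigma_i\|_{\rm Lip}^2$. For one layer with scalar output and coefficient array $\mathbf W$, their Lipschitz complexity is $\|\Sigma\|_{\rm Lip}\|\mathbf W\|_2^2$.

## 4 Representation Analysis

We first separate a KAN into fixed features and a trainable last layer. We then fix the scales of the construction and derive the representation theorem from three lemmas.

### 4.1 Reformulation of KANs

**Definition 4.1 (Feature Form).** Given continuous $h_1,\dots,h_m:\mathcal X\to[0,1]$ and $g:[0,1]\to\mathbb R$, let
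$$\mathrm{KAN}_g(\mathbf x)=\sum_{q=1}^m g(h_q(\mathbf x)).\tag{1}$$

Applying Kolmogorov's theorem (Lemma A.3) to each $h_q$ shows that (1) is a KAN of shape $[d,2d+1,m,1]$. Its first two layers are continuous and independent of $g$.

### 4.2 Assumptions

**Assumption 1.** The integers $d\ge2$, $s\ge1$ and the reals $r\ge1$, $\alpha>0$ satisfy
$$\gamma:=1-r(\alpha+d/s)>0 .$$

Here $\alpha$ will be the Hölder exponent of the features and $r$ the spline rate. Whenever $s>d$, every $r\in[1,s/d)$ is allowed for small $\alpha$. Set
$$\epsilon=\gamma/10,\qquad K=\lceil 2s/\epsilon\rceil,\qquad J=sK,\qquad M=\Big\lceil\frac{\log(r/\epsilon)}{\log(1+\epsilon)}\Big\rceil .$$
Fix $\tau_0$ sufficiently large in terms of $d,s,r,\alpha$. For levels $k\ge0$, define
$$\tau_k=\tau_0^{(1+\epsilon)^k},\qquad \delta_k=\frac1{\langle\tau_k\rangle},\qquad S_k=\langle\tau_{k+1}^{\alpha}\rangle,\qquad T_k=\langle\tau_k^{(1+3\epsilon)d/s}\rangle .$$
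Put $\eta_k=1$ for $k\le0$, and for $k\ge1$ define
$$\eta_k=\frac1{\langle\tau_k^{1-2\epsilon}\rangle},\qquad \lambda_k=\frac{\eta_{k-M}}{S_k},\qquad \omega_k=\frac{8T_k\eta_k}{\eta_{k-M}} .$$
Level $k$ resolves the input to precision $\delta_k$ and uses a table with $T_k$ entries. The table is stored in $g$ at scale $\eta_k$ and repeated with period $\lambda_k$.

### 4.3 Exact Representation by Small KANs

We first refine the value of $f$ from one level to the next with $J$ lookups (Lemma 4.1). We then show that four evaluations of one function can perform a lookup at infinitely many levels at once (Lemma 4.2). Finally, we distribute the lookups continuously among polynomially many channels (Lemma 4.3).

Let $\mathcal Y_k=\mathcal X\cap\delta_k\mathbb Z^d$. Call $\mathbf y\in\mathcal Y_k$ and $\mathbf y'\in\mathcal Y_{k-1}$ *adjacent* if $\|\mathbf y-\mathbf y'\|_\infty\le(2d+4)\delta_{k-1}$.

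**Lemma 4.1 (Few Lookups).** *Let $f\in C^s(\mathcal X)$ and $F_0=0$. For $k\ge1$ there are $F_k:\mathcal Y_k\to\mathbb R$ and $c_k:[T_k]\to\mathbb R$, both linear in $f$, such that*
$$|F_k(\mathbf y)-f(\mathbf y)|\le C\tau_k^{-1}\|f\|_s,\qquad \|c_k\|_\infty\le C\tau_k^{\epsilon-1}\|f\|_s,$$
*and, for adjacent $\mathbf y,\mathbf y'$,*
$$F_k(\mathbf y)-F_{k-1}(\mathbf y')=\sum_{j=1}^J c_k\big(a_{k,j}(\mathbf y,\mathbf y')\big).\tag{2}$$
*The addresses $a_{k,j}(\mathbf y,\mathbf y')\in[T_k]$ do not depend on $f$. Each is a sum over $p\in[d]$ of a nonnegative integer depending only on $k,j,p,y_p,y_p'$.*

The proof is in Appendix B.1. To keep fine levels from disturbing coarse ones, we use a function with many flat pieces.

**Definition 4.2 (Staircase).** Let $W_k=\lambda_k\mathbb Z+[0,\omega_k]$ and $W=\bigcup_{k\ge1}W_k$. Define
$$\Pi(t)=\frac{1}{|[0,1]\setminus W|}\int_0^t\mathbf 1[v\notin W]\,dv .$$

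The set $W$ has period one and, by Lemma A.1, density at most $1/2$. Thus $\Pi$ is nondecreasing and 2-Lipschitz, with $\Pi(0)=0$ and $\Pi(t+1)=\Pi(t)+1$.

**Definition 4.3 (Table Functions and Paths).** Let $\tilde g_k$ be the linear spline with integer knots and period $\lambda_k/\eta_k$ that equals $c_k(a)$ at $3a+2$, for $a\in[T_k]$, and vanishes at the other integers of a period. The period is an integer of size at least $16T_k$, by Lemma A.1. Set
$$g_k(t)=\tilde g_k\big(\Pi(t/\eta_k)\big),$$
which has period $\lambda_k$. For an address $a$, define $\Gamma_a:[0,3]\to\mathbb R^3$ by
$$\Gamma_a(\theta)=\begin{cases}(3a\theta,\,0,\,0),&0\le\theta\le1,\\(3a,\,\theta-1,\,0),&1\le\theta\le2,\\(3a,\,1,\,\theta-2),&2\le\theta\le3.\end{cases}$$
For $\mathbf u\in\mathbb R^3$, write
$$\Delta g(\mathbf u)=g(u_1+u_2+u_3)-g(u_1+u_2)-g(u_1+u_3)+g(u_1).$$

**Lemma 4.2 (Exact Multiplexing).** *Let $\mathcal K$ be the set of positive integers in one residue class modulo $M$. For $k\in\mathcal K$, let $a_k\in[T_k]$ and $\theta_k\in[0,3]$. Suppose that*
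$$\theta_k>0\ \Longrightarrow\ \theta_j\in S_k^{-1}\mathbb Z\quad\text{for all }j\in\mathcal K,\ j<k.\tag{3}$$
*Put $\mathbf u=\sum_{k\in\mathcal K}\eta_k\Gamma_{a_k}(\theta_k)$ and $g_{\mathcal K}=\sum_{k\in\mathcal K}g_k$. Then the four arguments in $\Delta g_{\mathcal K}(\mathbf u)$ lie in $[0,1]$, and*
$$\Delta g_{\mathcal K}(\mathbf u)=\sum_{k\in\mathcal K}c_k(a_k)\,\Pi\big((\theta_k-2)_+\big).$$

The proof is in Appendix B.2. The next lemma supplies continuous profiles that satisfy (3).

**Lemma 4.3 (Few Channels).** *There is a collection of cells $A$, independent of $f$, with finitely many at each level $k\ge1$. A cell of level $k$ has adjacent points $\mathbf y_A\in\mathcal Y_k$, $\mathbf y_A'\in\mathcal Y_{k-1}$ and a profile $\theta_A:\mathcal X\to[0,3]$. It also has one of $4(2d+1)(d+1)^2$ colors, and a sign $\varsigma_A$ determined by its color. These satisfy:*

1. *The $\alpha$-Hölder seminorm of $\theta_A$ is at most $CS_{k+1}$. Distinct cells of the same level and color have disjoint sets $\{\theta_A>0\}$.*
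2. *If $\theta_A(\mathbf x)>0$, then $\theta_{A'}(\mathbf x)\in S_k^{-1}\mathbb Z$ for every cell $A'$ of the same color and lower level.*
3. *For every $f\in C^s(\mathcal X)$ and $\mathbf x\in\mathcal X$, with absolute convergence,*
$$f(\mathbf x)=\sum_{k\ge1}\ \sum_{A\text{ of level }k}\varsigma_A\big(F_k(\mathbf y_A)-F_{k-1}(\mathbf y_A')\big)\,\Pi\big((\theta_A(\mathbf x)-2)_+\big).\tag{4}$$

The proof is in Appendix B.3. Combining the three lemmas gives our main result.

**Theorem 4.4 (Polynomial-Size Lipschitz Representation).** *Under Assumption 1, there are*
$$m=16(2d+1)(d+1)^2JM=O\big(d^3s^2\gamma^{-2}\log(2r/\gamma)\big)$$
*functions $h_q:\mathcal X\to[0,1]$, each $\alpha$-Hölder, and a linear map $f\mapsto g$ on $C^s(\mathcal X)$ such that*
$$f(\mathbf x)=\sum_{q=1}^m g(h_q(\mathbf x))\quad\text{for all }\mathbf x\in\mathcal X,\qquad \|g\|_\infty+\|g\|_{\rm Lip}\le C\|f\|_s .$$
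*Moreover, for every $G\ge2$ there is a set of at most $G$ knots, independent of $f$, and a linear spline $g_G$ on those knots with*
$$\|g-g_G\|_\infty\le CG^{-r}\|f\|_s .$$

The proof is in Appendix B.4.

**Remark on the Parameters.** Taking $s=2d$, $r=1$, $\alpha=1/4$ gives $m=O(d^5)$. At the smallest admissible smoothness, $s=d+1$, taking $r=1$ and $\alpha=1/(2d+2)$ gives $m=O(d^7\log d)$. For any fixed $\alpha<1$, taking $r=1$ and $s=\lceil 2d/(1-\alpha)\rceil$ keeps $m$ polynomial in $d$.

The next result shows what cannot be improved, even with discontinuous features.

**Proposition 4.5 (Lower Bounds).** *Let $d\ge2$ and let $h_1,\dots,h_m:\mathcal X\to[0,1]$ be measurable. Suppose that for each $G$ there are $G$ knots such that every $f$ with $\|f\|_s\le1$ is uniformly within $CG^{-r}$ of some $\sum_qg_q(h_q)$, where the $g_q$ are linear splines on those knots. Then*
$$r\le s/d\qquad\text{and}\qquad m\ge(r/2)^{2/3}.$$
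*In particular, exact representations with $\|g_q\|_{\rm Lip}\le C\|f\|_s$ require $s\ge d$.*

The proof is in Appendix B.5.

## 5 Small KANs: Scaling Law and Generalization

Theorem 4.4 does not count the complexity of its fixed layers. If an approximation suffices, every edge can be a small spline.

**Theorem 5.1 (Scaling Law with Polynomially Many Edges).** *Let $s\ge1$ be an integer, $0<r<s/d$, and $\nu=\lceil(1-rd/s)^{-1}\rceil$. There is a KAN shape of depth $O(\nu s+d)$ and width $O(\nu ds(d+s))$ with the following property. For every $G\ge2$ and $f\in C^s(\mathcal X)$, some choice of linear splines with at most $G$ knots per edge approximates $f$ uniformly within $CG^{-r}\|f\|_s$. Only one layer depends on $f$.*

If jumps are allowed in the inner functions, as in Schmidt-Hieber [2021], two layers suffice and the outer functions can be smooth.

**Proposition 5.2 (Two Layers with Jumps).** *Under Assumption 1, there are fixed bounded functions $\phi_{q,p}$, continuous at every non-dyadic point, such that every $f\in C^s(\mathcal X)$ satisfies*
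$$f(\mathbf x)=\sum_{q=1}^{JM}g_q\Big(\sum_{p=1}^d\phi_{q,p}(x_p)\Big),\qquad \|g_q\|_{C^r}\le C\|f\|_s .$$

Finally, we return to the trade-off between approximation and estimation.

**Corollary 5.3 (Generalization).** *Fix the features of Theorem 4.4.*

1. *The class $\{\mathrm{KAN}_g:\|g\|_\infty+\|g\|_{\rm Lip}\le\Lambda\}$ contains every $f$ with $\|f\|_s\le\Lambda/C$. Its empirical Rademacher complexity on any $n$ points is at most $2m\Lambda/\sqrt n$.*
2. *Consider $n\ge2$ i.i.d. observations with regression function $f$, where $\|f\|_s\le1$ and the conditional variance is at most one. Least squares over splines $g$ on the $G\asymp(n/\log n)^{1/(2r+1)}$ knots of Theorem 4.4, truncated to $[-1,1]$, has expected squared $L^2$ error at most $C(\log n/n)^{2r/(2r+1)}$.*
3. *There is a fixed sequence of activations with the following property. Every $f\in C^{s+d}(\mathcal X)$ is the uniform limit of last layers that use its first $G$ members and have Lipschitz complexity at most $C\|f\|_{s+d}^2$, for all $G$.*

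The proofs are in Appendix B.6.

**Bias-Variance Trade-Off.** By part 3, the bias can be sent to zero while the Lipschitz complexity of the trained layer stays bounded and the architecture stays fixed. As $r$ approaches $s/d$, the exponent in part 2 approaches the minimax exponent $2s/(2s+d)$ of Stone [1982].

## 6 Conclusion

Requiring a Lipschitz trainable layer costs a KAN neither expressive power on smooth targets nor exponential size. Polynomially many fixed features and one Lipschitz function represent every $C^s$ function exactly when $s>d$, with a nearly optimal spline rate. The exponentially many Taylor coefficients never need separate edges, because polynomially many stored values determine each evaluation.

# Supplementary Material

## A Auxiliary Lemmas

The numbers $\delta_k,\eta_k,\lambda_k$ are nonincreasing powers of two, so in each sequence an earlier term is an integer multiple of a later one. For large $\tau_0$ we have $S_{k+1}\ge2S_k$, and hence $\lambda_{k+1}\le\lambda_k/2$. Also $\sum_k\tau_k^{-c}<\infty$ for every $c>0$.

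**Lemma A.1 (Scales).** *For $k\ge1$,*
$$T_k/\lambda_k\le\tau_k^{(1-6\epsilon)/r},\qquad \omega_k\le\kappa_k\lambda_k^{\,r},\tag{5}$$
*where $\kappa_k=16\tau_k^{-3\epsilon}$ and $\sum_k\kappa_k\le1/2$. Moreover,*
$$\sum_{i\ge0}(3T_{k+iM}+2)\,\eta_{k+iM}\le\omega_k\eta_{k-M}.\tag{6}$$

*Proof.* The choice of $M$ gives $1/\eta_{k-M}\le\tau_k^{\epsilon/r}$. Hence the exponent of $\tau_k$ in $T_k/\lambda_k$ is at most
$$(1+3\epsilon)(\alpha+d/s)+\frac\epsilon r=\frac{(1+3\epsilon)(1-10\epsilon)+\epsilon}{r}\le\frac{1-6\epsilon}{r}.$$
Since $r\ge1$,
$$\omega_k/\lambda_k^r\le 8(T_k/\lambda_k)^r\,\eta_k/\eta_{k-M}\le16\,\tau_k^{(1-6\epsilon)-(1-2\epsilon)+\epsilon}=\kappa_k .$$
The sum of the $\kappa_k$ is at most $1/2$ for large $\tau_0$.

Finally, $8T_{k+M}\eta_{k+M}=\omega_{k+M}\eta_k\le\eta_k/2$. Thus $T_k\eta_k$ drops by a factor of at least 16 every $M$ levels. The left side of (6) is at most $\frac{16}{15}\cdot5T_k\eta_k\le8T_k\eta_k=\omega_k\eta_{k-M}$. ∎

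**Lemma A.2 (Splines for the Staircase).** *For $0<\rho\le1$, some linear interpolant of $\Pi$ on $[0,1]$, with at most $6\rho^{-1/r}$ knots including $0$ and $1$, has error at most $2\rho$.*

*Proof.* Let $k\ge0$ be least with $\lambda_{k+1}^r\le\rho$. Take as knots $0$, $1$ and the endpoints in $[0,1]$ of the intervals of $W_1,\dots,W_k$. Their number is at most $2+2\sum_{i=1}^k\lambda_i^{-1}\le2+4\rho^{-1/r}$.

The set $V=\bigcup_{i>k}W_i$ has period $\lambda_{k+1}$. By (5), its measure in one period is at most
$$\lambda_{k+1}\sum_{i>k}\kappa_i\lambda_i^{r-1}\le\rho/2 .$$
Between consecutive knots, either $\Pi$ is constant, or $\Pi'=c\,\mathbf 1_{\mathbb R\setminus V}$ almost everywhere with $c\le2$. In the second case, periodicity shows that $\Pi$ is within $\rho$ of an affine function there. It is therefore within $2\rho$ of its interpolant. ∎

We use three classical results.

**Lemma A.3 [Kolmogorov, 1957].** *There are continuous $\phi_{i,p}$ on $[0,1]$ such that every continuous $h$ on $\mathcal X$ equals $\sum_{i=0}^{2d}\psi_i(\sum_p\phi_{i,p}(x_p))$ for some continuous $\psi_i$.*

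**Lemma A.4 [Brudnyi and Ganzburg, 1973].** *If $P$ is a polynomial of degree at most $n$ and $E\subset\mathcal X$ has positive measure, then $\sup_{\mathcal X}|P|\le(4d/|E|)^n\sup_E|P|$.*

**Lemma A.5 [Györfi et al., 2002, Theorem 11.3].** *Suppose the regression function $f$ and the conditional variance are bounded by one. Least squares over a linear space $\mathcal V$, truncated to $[-1,1]$, has expected squared $L^2$ error at most*
$$c\,(1+\log n)\dim\mathcal V/n+8\inf_{v\in\mathcal V}\|v-f\|_{L^2}^2 .$$
*Here $c$ is absolute and $L^2$ refers to the input distribution.*

## B Proof of Main Results

### B.1 Proof of Lemma 4.1

Let $N_k=\langle\tau_k^{1/s}\rangle$. For $\mathbf y\in\mathcal Y_k$, let $\mathbf z$ be $\mathbf y$ rounded down to $N_k^{-1}\mathbb Z^d$. For $k\ge1$, set $F_k(\mathbf y)=P_{\mathbf z}(\mathbf y)$. Taylor's theorem gives the bound on $|F_k-f|$.

**The increment is a small polynomial.** Let $\mathbf y,\mathbf y'$ be adjacent, with roundings $\mathbf z,\mathbf z'$ at levels $k$ and $k-1$. Then $\|\mathbf z-\mathbf z'\|_\infty\le(2d+6)/N_{k-1}$. Define
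$$R_{\mathbf z,\mathbf z'}(\mathbf u,\mathbf v)=P_{\mathbf z}(\mathbf z+\mathbf u/N_k)-P_{\mathbf z'}(\mathbf z+\mathbf u/N_k+\delta_{k-1}\mathbf v),$$
omitting the second term when $k=1$. This polynomial has degree less than $s$, and
$$F_k(\mathbf y)-F_{k-1}(\mathbf y')=R_{\mathbf z,\mathbf z'}(\mathbf w),\qquad \mathbf w=\big(N_k(\mathbf y-\mathbf z),\ (\mathbf y'-\mathbf y)/\delta_{k-1}\big).$$

For $|\beta|<s$, Taylor's theorem gives
$$|\partial^\beta(P_{\mathbf z}-P_{\mathbf z'})(\mathbf z)|\le CN_{k-1}^{|\beta|-s}\|f\|_s .$$
The gradient of $P_{\mathbf z'}$ is at most $C\|f\|_s$ on bounded sets. Hence, on any fixed bounded set of $(\mathbf u,\mathbf v)$,
$$|R_{\mathbf z,\mathbf z'}|\le C(N_{k-1}^{-s}+\delta_{k-1})\|f\|_s\le C\tau_k^{\epsilon-1}\|f\|_s.\tag{7}$$
For $k=1$, this holds after enlarging $C$.

**A curve through coarse points.** Let $B=\langle\tau_k^{\epsilon/s}\rangle$. For large $\tau_0$ we have $B^K\ge\tau_k$. The coordinates of $\mathbf w$ are multiples of $\delta_k$, hence of $B^{-K}$, and are bounded by $2d+4$. Expand them in base $B$:
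$$\mathbf w=\sum_{i=1}^K\mathbf w_iB^{-i},\qquad \mathbf w_1=\lfloor B\mathbf w\rfloor,\qquad \mathbf w_i\in\{0,\dots,B-1\}^{2d}\quad(i\ge2).$$
Consider the curve
$$\mathbf w(t)=B^{-1}\sum_{i=1}^K\mathbf w_i\,t^{i-1}.$$
It satisfies $\mathbf w(1/B)=\mathbf w$. For $j\in[J]$, the point $\mathbf w(j)$ lies in the coarse lattice $B^{-1}\mathbb Z^{2d}$, and its coordinates are bounded by $(2d+4+K)J^K$.

The polynomial $t\mapsto R_{\mathbf z,\mathbf z'}(\mathbf w(t))$ has degree less than $sK=J$. With $\ell_j$ the Lagrange basis for the nodes $1,\dots,J$, we obtain
$$R_{\mathbf z,\mathbf z'}(\mathbf w)=\sum_{j=1}^J\ell_j(1/B)\,R_{\mathbf z,\mathbf z'}(\mathbf w(j)).\tag{8}$$

**The table.** The $j$-th term of (8) is determined by the tuple $(j,\mathbf z,\mathbf z',\mathbf w(j))$. Store it in the table under that tuple. The $\ell_j$ are bounded on $[0,1]$, so (7) gives the bound on $c_k$, and (8) gives (2).

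For fixed $j$, the four entries of the tuple that belong to coordinate $p$ depend only on $(y_p,y_p')$. They range over a set of size $n_k\le C_0N_kB^2$, where $C_0$ does not depend on $\tau_0$. Number this set by $e_p\in\{0,\dots,n_k-1\}$, and use the address $j+J\sum_pe_pn_k^{p-1}$. For large $\tau_0$, it is at most
$$Jn_k^d\le JC_0^d\,\tau_k^{(1+2\epsilon)d/s}\le T_k .$$
Unused addresses receive the value zero. ∎

### B.2 Proof of Lemma 4.2

All coordinates of the paths are nonnegative, and those of $\Gamma_{a_k}$ sum to at most $3T_k+2$. The claim about the range follows from (6). The series for $g_{\mathcal K}$ converges uniformly, so it suffices to compute $\Delta g_k(\mathbf u)$ for each $k\in\mathcal K$.

Call a level $j\in\mathcal K$ *active* if $\theta_j>0$. Inactive levels contribute zero to $\mathbf u$. Write $\mathbf u_{<k}$ and $\mathbf u_{\le k}$ for the partial sums. If $\theta\in S_k^{-1}\mathbb Z$, then $\Gamma_a(\theta)\in S_k^{-1}\mathbb Z^3$. Since $\lambda_k=\eta_{k-M}/S_k$, condition (3) gives
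$$k\text{ active}\ \Longrightarrow\ \mathbf u_{<k}\in\lambda_k\mathbb Z^3.\tag{9}$$

**Later levels have no effect.** Suppose there is an active level after $k$, and let $l$ be the first. By (9), $\mathbf u_{\le k}=\mathbf u_{<l}\in\lambda_l\mathbb Z^3$. By (6), passing from $\mathbf u_{\le k}$ to $\mathbf u$ increases each of the four arguments by at most $\omega_l\eta_{l-M}\le\omega_l\eta_k$.

After division by $\eta_k$, each argument thus starts in $\lambda_l\mathbb Z$ and increases by at most $\omega_l$. It stays in one interval of $W_l$, where $\Pi$ is constant. Therefore
$$\Delta g_k(\mathbf u)=\Delta g_k(\mathbf u_{\le k}).$$
This also holds when no later level is active.

**An active level reads its entry.** If $k$ is active, then (9) and periodicity give $\Delta g_k(\mathbf u_{\le k})=\Delta g_k(\eta_k\Gamma_{a_k}(\theta_k))$. For $\theta_k\le2$ the third coordinate is zero, so this vanishes.

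For $\theta_k=2+t$ with $t\in[0,1]$, three of the arguments lie in $\eta_k[3a_k,3a_k+1]$, where $g_k=0$. The remaining one contributes
$$\tilde g_k(3a_k+1+\Pi(t))=c_k(a_k)\Pi(t).$$

**An inactive level cancels.** Let $k$ be inactive. If no earlier level is active, then $\mathbf u_{\le k}=0$ and $\Delta g_k(0)=0$.

Otherwise let $j<k$ be the last active level. By (9), $\mathbf u_{<j}\in\lambda_j\mathbb Z^3\subset\lambda_k\mathbb Z^3$. The second or third coordinate of $\Gamma_{a_j}(\theta_j)$ is an integer, and $\eta_j\in\lambda_k\mathbb Z$. Hence the second or third coordinate of $\mathbf u_{\le k}$ is a multiple of the period of $g_k$. The four terms of $\Delta g_k$ cancel in pairs. ∎

### B.3 Proof of Lemma 4.3

We confine the transitions of different levels to disjoint Cantor sets. On a small cube, each coordinate then disturbs at most one earlier level.

**Step 1: Bins and owners.** A *bin of level $i$* is an interval $[n\delta_i,(n+1)\delta_i]$ with $n\in\mathbb Z$. Number its sub-bins of level $i+1$ from left to right, starting at 1. Put $b=d+2$ and $L_i=S_{i+1}/S_i$. We have
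$$2\le L_i\le2\tau_i^{\alpha\epsilon(1+\epsilon)},\qquad \delta_i/\delta_{i+1}\ge\tau_i^\epsilon/2,\qquad \alpha(1+\epsilon)<1 .$$
For large $\tau_0$, every bin therefore has at least $(L_i+3)b$ sub-bins.

Bins of level 0 have no owner. In every bin of level $i$, sub-bins $b$ and $3b$ are *owned by level $i$*. If the bin is itself owned by a level $j$, then its $L_i$ sub-bins $4b,5b,\dots,(L_i+3)b$ are also owned by $j$. All other sub-bins have no owner.

Each bin has at most one owner. Among any $b$ consecutive bins of one level, at most one is owned.

**Step 2: Signals.** A bin of level $j+1$ owned by $j$ has exactly $S_k/S_{j+1}$ descendants of level $k>j$ owned by $j$. Giving them equal mass at every level defines a probability measure without atoms.

For $e\in\{0,\dots,d\}$, define a continuous $\vartheta_{j,e}:\mathbb R\to[0,3]$ as follows. It equals 3 on each bin of level $j$ whose index $n$ is not congruent to $e$ modulo $d+1$. In the other bins, it falls from 3 to 0 across sub-bin $b$ and rises back to 3 across sub-bin $3b$. The fall and the rise follow three times the distribution functions of the measures above, and the function is constant elsewhere. It has three properties.

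- **(P1)** On a bin of level $k>j$ not owned by $j$, it is constant, with value in $S_k^{-1}\mathbb Z$.
- **(P2)** The set where it is positive is a union of open intervals of length less than $(d+1)\delta_j$, separated by gaps of length at least $(2b-1)\delta_{j+1}$.
- **(P3)** Its $\alpha$-Hölder seminorm is at most $12S_{j+1}$.

The first two are immediate. For (P3), its oscillation on a bin of level $k>j$ is at most $3S_{j+1}/S_k$. If $\delta_{k+1}<|x-x'|\le\delta_k$ with $k>j$, the increment is thus at most
$$6S_{j+1}/S_k\le12S_{j+1}\delta_{k+1}^{\alpha}.$$
If $|x-x'|>\delta_{j+1}$, the increment is at most $3\le6S_j|x-x'|^\alpha$.

**Step 3: Cubes and cells.** Let $\Theta_{k,e}(\mathbf x)=\min_p\vartheta_{k,e}(x_p)$. The components of $\{\Theta_{k,e}>0\}$ are the *cubes of level $k$ and family $e$*. Each coordinate $x_p$ has $\vartheta_{k,e}(x_p)<3$ for at most one $e$. There are $d+1$ families, so
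$$\max_e\Theta_{k,e}(\mathbf x)=3\quad\text{for every }\mathbf x.\tag{10}$$

For each cube $Q$ that meets $\mathcal X$, round a point of $Q\cap\mathcal X$ down to a point $\mathbf y_Q\in\mathcal Y_k$. Every point of $Q$ is within $(d+2)\delta_k$ of $\mathbf y_Q$. Define
$$\theta_Q^0=\mathbf 1_Q\,\Theta_{k,e},\qquad \theta_Q^1=\min\Big(\theta_Q^0,\ \max_{e'<e}\Theta_{k,e'}\Big),$$
where an empty maximum is zero.

A *pair of level $k\ge1$* consists of cubes $Q,Q'$ of levels $k,k-1$ with $Q\cap Q'\cap\mathcal X\ne\emptyset$. Its *type* is the ordered pair of their families. Each pair gives four cells, indexed by $i,i'\in\{0,1\}$, with
$$\theta_A=\min(\theta_Q^i,\theta_{Q'}^{i'}),\qquad\varsigma_A=(-1)^{i+i'},\qquad(\mathbf y_A,\mathbf y_A')=(\mathbf y_Q,\mathbf y_{Q'}).$$
These two points are adjacent. The Hölder bound in part 1 follows from (P3), because $\Theta_{k,e}$ vanishes on $\partial Q$. Distinct pairs of the same level and type have disjoint sets $Q\cap Q'$.

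**Step 4: The identity.** For $t\in(2,3)$, take the least $e$ with $\Theta_{k,e}(\mathbf x)>t$, which exists by (10). Let $Q_k(\mathbf x,t)$ be the cube of that family containing $\mathbf x$. Then
$$\mathbf 1[Q_k(\mathbf x,t)=Q]=\mathbf 1[\theta_Q^0(\mathbf x)>t]-\mathbf 1[\theta_Q^1(\mathbf x)>t].\tag{11}$$

By Lemma 4.1, $F_k(\mathbf y_{Q_k(\mathbf x,t)})\to f(\mathbf x)$. Telescope this sequence, starting from $F_0=0$. To identify the pair in the $k$-th increment, multiply the identities (11) for levels $k$ and $k-1$. This gives
$$f(\mathbf x)=\sum_{k\ge1}\ \sum_{A\text{ of level }k}\varsigma_A\big(F_k(\mathbf y_A)-F_{k-1}(\mathbf y_A')\big)\mathbf 1[\theta_A(\mathbf x)>t].$$
At each level at most $4(d+1)^2$ profiles are positive at $\mathbf x$, and each coefficient is at most $C\tau_k^{\epsilon-1}\|f\|_s$. We may therefore integrate term by term against the probability measure $d\Pi(t-2)$ on $(2,3)$. This proves (4).

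**Step 5: Colors.** We give each pair a label in $\{0,\dots,2d\}$, in order of increasing level.

Consider a pair $(Q,Q')$ of level $k$. Call a level $j<k$ *busy* if one of the $d$ intervals whose product is $Q$ meets a bin of level $k$ owned by $j$. Each of these intervals meets at most $b$ consecutive bins, so at most $d$ levels are busy.

By (P2), $Q$ meets at most one cube of any given family and lower level. Hence, for each $j<k$, at most one pair of level $j$ and of the same type has both of its cubes meeting $Q$. Consider these pairs for the at most $2d$ levels $j$ such that $j$ or $j-1$ is busy. Give $(Q,Q')$ a label that none of them has.

The *color* of a cell consists of the type and label of its pair, together with $(i,i')$. There are $4(2d+1)(d+1)^2$ colors, and the disjointness in part 1 follows from Step 3.

For part 2, suppose $\theta_A(\mathbf x)>0$, so that $\mathbf x\in Q$. Let $A'$ have the same color and level $j<k$.

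- If $j$ or $j-1$ is busy, the choice of labels forces $\theta_{A'}(\mathbf x)=0$.
- Otherwise, by (P1), all signals of levels $j$ and $j-1$ take values in $S_k^{-1}\mathbb Z$ at every $x_p$. The number $\theta_{A'}(\mathbf x)$ is zero or one of those values. ∎

### B.4 Proof of Theorem 4.4

**Features.** A *channel* consists of a color, a residue class $\mathcal K$ modulo $M$, and an index $j\in[J]$. Fix a channel, a level $k\in\mathcal K$ and a point $\mathbf x$. At most one cell $A$ of this color and level has $\theta_A(\mathbf x)>0$. If there is one, set
$$\theta_k(\mathbf x)=\theta_A(\mathbf x),\qquad a_k(\mathbf x)=a_{k,j}(\mathbf y_A,\mathbf y_A').$$
Otherwise set $\theta_k(\mathbf x)=0$ and $a_k(\mathbf x)=1$. Define
$$\mathbf u(\mathbf x)=\sum_{k\in\mathcal K}\eta_k\Gamma_{a_k(\mathbf x)}(\theta_k(\mathbf x)).$$

Each $\Gamma_a$ is $3T_k$-Lipschitz and vanishes at zero. The $k$-th term is thus a sum of Hölder functions, one per cell, of which at most one is nonzero at any point. Using $T_kS_k\le T_k/\lambda_k$, the bound (5), and $S_{k+1}/S_k\le2\tau_k^{2\epsilon}$, its $\alpha$-Hölder seminorm is at most
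$$C\eta_kT_kS_{k+1}\le C\tau_k^{(2\epsilon-1)+(1-6\epsilon)+2\epsilon}=C\tau_k^{-2\epsilon}.$$
This is summable, so $\mathbf u$ is $\alpha$-Hölder. It does not depend on $f$.

**Exactness.** Part 2 of Lemma 4.3 is condition (3). Substituting (2) into (4) and applying Lemma 4.2 to each channel gives
$$f(\mathbf x)=\sum_{\text{channels}}\varsigma\,\Delta g_{\mathcal K}(\mathbf u(\mathbf x)),$$
where $\varsigma$ is the sign of the channel's color. Expanding $\Delta$ gives $m=16(2d+1)(d+1)^2JM$ terms. Each has the form $\pm g_{\mathcal K}(h(\mathbf x))$ with $h:\mathcal X\to[0,1]$ fixed and $\alpha$-Hölder.

**Lipschitz bound.** Since $\Pi$ is 2-Lipschitz,
$$\|g_k\|_\infty+\|g_k\|_{\rm Lip}\le3\|c_k\|_\infty/\eta_k\le C\tau_k^{-\epsilon}\|f\|_s .$$
This is summable. Each $g_{\mathcal K}$ is therefore Lipschitz with the required bound, and it is linear in $f$.

**Spline rate.** Let $0<\rho\le1$ and put $\rho_k=\rho\,\tau_k^{1-2\epsilon}$. If $\rho_k>1$, drop $g_k$. Otherwise, on each unit interval, replace $\Pi$ in the definition of $g_k$ by the interpolant of Lemma A.2 with parameter $\rho_k$. In either case the error is at most
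$$2\rho_k\|c_k\|_\infty\le C\rho\,\tau_k^{-\epsilon}\|f\|_s .$$

In $[0,1]$, the function $g_k$ vanishes outside $2T_k/\lambda_k$ fixed intervals of length $\eta_k$. By (5), its replacement has at most
$$12\,(T_k/\lambda_k)\,\rho_k^{-1/r}\le12\,\rho^{-1/r}\tau_k^{-4\epsilon/r}$$
knots, at positions independent of $f$. Summing over $k$ gives error $C\rho\|f\|_s$ with $C\rho^{-1/r}$ knots. Taking $\rho$ to be a suitable multiple of $G^{-r}$ gives the rate. For bounded $G$, the zero spline suffices after enlarging $C$.

**One outer function.** Place affinely rescaled copies of the $2M$ functions $\pm g_{\mathcal K}|_{[0,1]}$ on disjoint closed subintervals of $[0,1]$, and join them linearly. Call the result $g$, and rescale each feature into the appropriate subinterval. This preserves linearity in $f$ and changes only the constants in the two estimates. ∎

### B.5 Proof of Proposition 4.5

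The approximants form a linear space of dimension at most $m(G+2)$. Let $N$ be the least integer with $N^d>m(G+2)$, and divide $\mathcal X$ into $N^d$ equal cubes. Some nonzero linear combination of evaluations at their centers vanishes on the space.

Put a smooth bump of height $cN^{-s}$ in each cube, with the sign of the corresponding coefficient. For small $c>0$, the sum has $\|f\|_s\le1$. Its distance from the space is at least $cN^{-s}$. Letting $G\to\infty$ gives $r\le s/d$. Lipschitz functions have rate $r=1$ on uniform knots, which proves the last assertion.

For the width, the knots divide $\mathcal X$ into at most $(G+1)^m$ measurable sets, on each of which every approximant lies in $\mathrm{span}\{1,h_1,\dots,h_m\}$. Choose one such set $E$ with $|E|\ge(G+1)^{-m}$.

Let $n=\lfloor2\sqrt m\rfloor$. Polynomials of degree at most $n$ form a space of dimension at least $\binom{n+2}2>m+1$. Hence one of them, $P$, has $\sup_{\mathcal X}|P|=1$ and is orthogonal to that span in $L^2(E)$.

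The norm $\|P\|_s$ is bounded independently of $G$. The hypothesis and orthogonality show that the root mean square of $P$ on $E$ is at most $C'G^{-r}$, with $C'$ independent of $G$. Thus $|P|\le2C'G^{-r}$ on at least half of $E$. Lemma A.4 gives
$$1\le\big(8d(G+1)^m\big)^n\cdot2C'G^{-r}.$$
Letting $G\to\infty$ yields $r\le mn\le2m^{3/2}$. ∎

### B.6 Other Theoretical Results

**Proof of Theorem 5.1.** In this proof, let $B\ge2$ be an integer and put
$$N=B^\nu,\qquad K=\nu s,\qquad J=sK,\qquad \delta=N^{-1}B^{-K}.$$
We use $2d+1$ parallel subnetworks. Subnetwork $e\in\{0,\dots,2d\}$ adds $e\delta/(2d+1)$ to every input coordinate. Let $\mathbf y$ and $\mathbf z$ be the shifted input rounded down to $\delta\mathbb Z^d$ and $N^{-1}\mathbb Z^d$. Both lie in $\mathcal X$, and
$$|P_{\mathbf z}(\mathbf y)-f(\mathbf x)|\le CN^{-s}\|f\|_s .$$

The subnetwork first extracts $N\mathbf z$ and the $K$ base-$B$ digits of $\mathbf w=N(\mathbf y-\mathbf z)$, one digit per layer. Its edges take integer and fractional parts, with each jump replaced by a sufficiently steep linear piece. Identity edges carry earlier results. These edges have at most $CN$ knots. They are exact unless a shifted coordinate is within $\delta/(4d+3)$ of $\delta\mathbb Z$. Each coordinate causes this failure for at most one $e$, so at least $d+1$ subnetworks are exact.

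Form the curve $\mathbf w(t)$ from the digits as in Appendix B.1. As in (8),
$$P_{\mathbf z}(\mathbf y)=\sum_{j=1}^J\ell_j(1/B)\,P_{\mathbf z}\big(\mathbf z+\mathbf w(j)/N\big).$$
The $j$-th term depends only on the integer vector $(N\mathbf z,B\mathbf w(j))$, which lies in a box with at most $CN^dB^d$ points. Its mixed-radix number is linear in $N\mathbf z$ and the digits, so one layer computes all $J$ addresses. The next layer reads and adds the $J$ terms, using interpolating splines with at most $CN^dB^d$ knots. This is the only layer that depends on $f$.

Output the median of the $2d+1$ results. It lies between two results of exact subnetworks. A sorting network computes it in depth and width $O(d)$, since the maximum and minimum of $a$ and $b$ are $(a+b\pm|a-b|)/2$.

The total depth is $O(K+d)$ and the width is $O(d(dK+J))$. The error is $CB^{-\nu s}\|f\|_s$ with $CB^{(\nu+1)d}$ knots per edge, and $\nu s/((\nu+1)d)\ge r$. Choose the largest $B$ permitted by $G$. If there is none, use the zero network and enlarge $C$. ∎

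**Proof of Proposition 5.2.** Let $\mathbf y_k$ be $\mathbf x$ rounded down to $\mathcal Y_k$. By Lemma 4.1,
$$f(\mathbf x)=\sum_{k\ge1}\sum_{j=1}^Jc_k\big(a_{k,j}(\mathbf y_k,\mathbf y_{k-1})\big).$$
Put $\zeta_k=1$ for $k\le0$ and $\zeta_k=\zeta_{k-M}/(16T_k)$ for $k\ge1$. For each residue class $\mathcal K$ and $j\in[J]$, define
$$h_{\mathcal K,j}(\mathbf x)=\sum_{k\in\mathcal K}\zeta_k\,a_{k,j}(\mathbf y_k,\mathbf y_{k-1}).$$
The addresses are additive over coordinates. Hence this is a sum of bounded univariate functions, each continuous off the dyadic points.

Take a smooth $\psi$ supported in $(-1/2,1/2)$ and equal to one on $[0,1/4]$. Let $\bar g_k$ have period $\zeta_{k-M}$ and equal $\sum_ac_k(a)\psi(t/\zeta_k-a)$ on $[0,\zeta_{k-M}]$.

In $h_{\mathcal K,j}$, the terms before level $k$ are multiples of this period, and the terms after it sum to at most $\zeta_k/15$. Therefore $\bar g_k(h_{\mathcal K,j})=c_k(a_{k,j})$, and the outer functions $\sum_{k\in\mathcal K}\bar g_k$ represent $f$.

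For large $\tau_0$, (5) gives $16T_k\le\tau_k^{(1-5\epsilon)/r}$. Also $\tau_{k-M}\le\tau_k^\epsilon$ for $k>M$. Hence
$$\zeta_k^{-r}\le\tau_k^{(1-5\epsilon)/(1-\epsilon)}\le\tau_k^{1-4\epsilon}.$$
It follows that $\|\bar g_k\|_{C^r}\le C\|c_k\|_\infty\zeta_k^{-r}\le C\tau_k^{-3\epsilon}\|f\|_s$, which is summable. For non-integer $r$, the norm is the Hölder norm. ∎

**Proof of Corollary 5.3.** For part 1, the inclusion is Theorem 4.4. Write
$$g(h)=g(0)+\int_0^1g'(t)\mathbf 1[h>t]\,dt .$$
The Rademacher average of any fixed indicator function has expected absolute value at most $n^{-1/2}$. Each feature therefore contributes at most $2\Lambda/\sqrt n$.

For part 2, apply Lemma A.5 with $\dim\mathcal V\le G+2$ and approximation error $CG^{-r}$.

For part 3, extend $f$ to a $2\pi$-periodic function with $C^{s+d}$ norm at most $C\|f\|_{s+d}$. Expand it as $\sum_ib_ie_i$ in the real trigonometric basis, and let $\xi_i\in\mathbb Z^d$ be the frequency of $e_i$. Let $g[e_i]$ be the outer function of $e_i$ from Theorem 4.4, and set
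$$\sigma_i=(1+|\xi_i|)^{-s-d}g[e_i],\qquad w_i=(1+|\xi_i|)^{s+d}b_i .$$
Then
$$\sum_i\big(\|\sigma_i\|_\infty+\|\sigma_i\|_{\rm Lip}\big)^2\le C\sum_i(1+|\xi_i|)^{-2d}\le C,$$
and Parseval's identity gives $\sum_iw_i^2\le C\|f\|_{s+d}^2$.

Put $\sum_{i\le G}w_i\sigma_i$ on each of the $m$ last edges. The network computes $\sum_{i\le G}b_ie_i$, which converges uniformly to $f$. Its last layer has Lipschitz complexity at most $C\|f\|_{s+d}^2$ for every $G$. ∎

## C Limitations and Future Work

Our polynomial bounds concern the number of nodes and edges. The constants $C$ are not polynomial in $d$, and the dependence of the rate on $s/d$ is unavoidable. We do not claim that the constructions are numerically practical.

In Theorem 4.4 the features are Hölder, but the individual edges that compute them through Lemma A.3 are only known to be continuous. Rates above $G^{-1}$ use nonuniform knots. We do not settle whether an exact representation of polynomial size exists with every edge Lipschitz, or with two continuous layers and Lipschitz outer functions. The exponents in our width bound are probably not optimal.
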